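\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage[font=small,labelfont=bf]{caption}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Lo}{\text{\upshape\L}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{A short proof of the convergence rate of stochastic gradient descent under {\L}ojasiewicz conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

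\begin{abstract}
Gradient domination lets one bound the error of stochastic gradient descent without convexity. W\k{e}grzyn recently obtained rates under this condition, almost surely and in expectation, for noise whose variance may grow or decay polynomially. We give a short and elementary proof of his two theorems. It bounds the growth of $n$ times the optimality gap by a single stopped telescoping sum, which yields both modes of convergence. No martingale convergence theorem and no lemma on recursive sequences is needed. The same argument reaches the endpoint of his range of exponents, exactly in expectation and up to a logarithmic factor almost surely.
\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) goes back to Robbins and Monro \cite{rm}. For a nonconvex objective $f$ with infimum $f^*$, its speed is often studied under the inequality $|\nabla f|\geq \Lo\,(f-f^*)^\beta$, which comes from the work of Polyak \cite{polyak} and {\L}ojasiewicz \cite{loj}. W\k{e}grzyn \cite[Theorems 4.7 and 4.11]{wegrzyn} considered step sizes of order $n^{-\gamma}$ and noise with conditional variance of order at most $n^{2\sigma}$. He showed that the gap $Y_n=f(X_n)-f^*$ at the $n$-th iterate is $o(n^{-1+\eta})$, almost surely and in expectation, for every $\eta$ above an explicit threshold $\eta_0=\eta_0(\beta,\gamma,\sigma)$.

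The purpose of this paper is to prove that result more simply. Our starting point is that its conclusion says $nY_n=o(n^\eta)$, and that the process $nY_n$ increases in conditional mean by at most $Cn^{\eta_0-1}$ at step $n$. Adding up these increments gives the rate in expectation. Adding them up only until the process first reaches a given level gives the almost sure rate.

\section{Literature review and classification of our contribution}

The usual method for almost sure rates is to rescale the error so that the Robbins--Siegmund theorem \cite{rs} applies, and then to show that the limit it provides is zero. It was developed by Sebbouh, Gower and Defazio \cite{sebbouh} and by Liu and Yuan \cite{liu}. Karandikar and Vidyasagar \cite{kv} used it for $\beta=\frac12$ and noise of growing variance. Weissmann, Klein, Azizian and D\"oring \cite{weissmann} extended it to $\beta\in(\frac12,1]$, and the proof in \cite{wegrzyn} adapts theirs. These two proofs are the closest earlier work. For convex objectives, Hudiani \cite{hudiani} replaced the Robbins--Siegmund theorem by Gronwall's inequality and Doob's convergence theorem.

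In \cite{wegrzyn,weissmann} the rescaled process is $n^{1-\eta}Y_n$, and its limit is identified by means of a strict contraction. To produce one, the proof in \cite{wegrzyn} introduces an auxiliary exponent $q$, trades the drift $\gamma_nY_n^{2\beta}$ for $\gamma_n^qY_n$, expands the weight $(n+1)^{1-\eta}$, and solves a system of constraints on $q$, $\gamma$ and $\eta$. The rate in expectation takes a second argument and a lemma on real sequences. We use the weight $n$ and only ask how fast $nY_n$ can grow. There is then no limit to construct or identify, and all of these steps disappear. Table~\ref{tab:proofs} summarizes the difference.

\begin{table}[H]
\centering
\caption{Proofs of almost sure rates under global gradient domination}
\label{tab:proofs}
\small
\begin{tabular}{|p{3.1cm}|c|p{4.3cm}|p{3.6cm}|}
\hline
Article & $\beta$ & Almost sure rate & Rate in expectation\\ \hline
Liu and Yuan \cite{liu}; Karandikar and Vidyasagar \cite{kv} & $\frac12$ & contraction for $n^{1-\eta}Y_n$, Robbins--Siegmund theorem & --\\ \hline
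Weissmann et al.\ \cite{weissmann}; W\k{e}grzyn \cite{wegrzyn} & $[\frac12,1]$ & linearized drift, contraction for $n^{1-\eta}Y_n$, Robbins--Siegmund theorem & separate lemma on recursive sequences\\ \hline
Theorem \ref{thm:main} & $[\frac12,1]$ & stopped sum for $nY_n$, Borel--Cantelli lemma & the same sum, without stopping\\ \hline
\end{tabular}
\end{table}

Another possible route has two stages. One first proves a rate in expectation from a deterministic recursion, as in Fontaine, De Bortoli and Durmus \cite{fontaine}, Fatkhullin et al.\ \cite{fatkhullin} or Jiang et al.\ \cite{jiang}. One then transfers it to the trajectories by applying a maximal inequality to a suitable supermartingale, as in Neri, Pischke and Powell \cite[Theorem 2.8]{neri} or Yang et al.\ \cite[Lemma 5]{yang}. Our argument is related to the second stage, but it needs no rate in expectation as an input.

The individual tools we use are known. Polynomial weights that make an SGD recursion telescope appear, for $\beta=\frac12$ and in expectation, in Karimi, Nutini and Schmidt \cite{karimi}. The observation that a rescaled error can drift upwards only below a threshold underlies the comparison arguments of \cite{fontaine}. Stopping at a level is the classical proof of Ville's inequality \cite{ville}. Combining such an inequality with geometric blocks is also classical, and a block argument of this kind is used in \cite{yang}. Our contribution is to apply these tools to $nY_n$, for which the threshold $\eta_0$ can be read off from one step of the algorithm.

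\section{Mathematical background}

Throughout, $f:\R^d\to\R$ is of class $\mathcal C^1$ and $f^*=\inf_{\R^d}f>-\infty$.

\begin{definition}
The function $f$ has the \emph{global gradient domination property} with parameter $\beta\in[\frac12,1]$ if, for some $\Lo>0$,
\begin{equation}\label{eq:loj}
|\nabla f(x)|\geq \Lo\,(f(x)-f^*)^\beta\qquad\text{for all }x\in\R^d.
\end{equation}
\end{definition}

\begin{assumption}\label{as:smooth}
The gradient $\nabla f$ is Lipschitz continuous with constant $L>0$ on a deterministic set $K$, where either
\begin{description}
\item[I] $K=\R^d$, or
\item[II] $K$ is compact and convex.
\end{description}
\end{assumption}

A locally Lipschitz gradient satisfies case II for every compact convex $K$. In both cases, writing $f(y)-f(x)=\int_0^1\langle\nabla f(x+t(y-x)),y-x\rangle\,dt$ gives the descent inequality
\begin{equation}\label{eq:descent}
f(y)\leq f(x)+\langle\nabla f(x),y-x\rangle+\frac L2|y-x|^2,\qquad x,y\in K.
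\end{equation}

\subsection{Stochastic gradient descent}

On a filtered probability space $(\Omega,\F,(\F_n)_{n\geq0},\Prob)$, let
\begin{equation*}
X_n=X_{n-1}+\gamma_n\left(-\nabla f(X_{n-1})+D_n\right),\qquad n\geq1.
\end{equation*}
Here the step sizes $\gamma_n\geq0$ are deterministic, the noise $(D_n)$ is adapted, and $X_0$ is $\F_0$-measurable with $\E[f(X_0)]<\infty$. We write $Y_n=f(X_n)-f^*\geq0$.

\begin{assumption}\label{as:noise}
For a deterministic sequence $(\sigma_n)$ and all $n\geq1$,
\begin{equation*}
\E[D_n\mid\F_{n-1}]=0,\qquad \E\left[|D_n|^2\mid\F_{n-1}\right]\leq\sigma_n^2.
\end{equation*}
\end{assumption}

\begin{assumption}\label{as:stay}
Almost surely, $X_n\in K$ for all $n\geq0$. (In case I this is automatic.)
\end{assumption}

\section{Main result}

\subsection{Auxiliary result}

We begin with the standard estimate for one step of SGD.

\begin{lemma}\label{lem:step}
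Under \eqref{eq:loj} and Assumptions \ref{as:smooth}--\ref{as:stay}, every $Y_n$ is integrable. Moreover, with $c=\Lo^2/2$,
\begin{equation}\label{eq:step}
\E[Y_n\mid\F_{n-1}]\leq Y_{n-1}-c\gamma_nY_{n-1}^{2\beta}+\frac L2\gamma_n^2\sigma_n^2\qquad\text{whenever }L\gamma_n\leq1.
\end{equation}
\end{lemma}

\begin{proof}
Put $G=\nabla f(X_{n-1})$. By \eqref{eq:descent},
\begin{equation*}
Y_n\leq Y_{n-1}+\gamma_n\langle G,D_n-G\rangle+\frac L2\gamma_n^2|D_n-G|^2.
\end{equation*}
In case II, $G$ is bounded. In case I, \eqref{eq:descent} with $y=x-\nabla f(x)/L$ gives $|G|^2\leq2LY_{n-1}$. In either case, induction on $n$ shows that $|G|^2$ and $Y_n$ are integrable. Conditioning removes the terms linear in $D_n$, so
\begin{equation*}
\E[Y_n\mid\F_{n-1}]\leq Y_{n-1}-\gamma_n\left(1-\frac{L\gamma_n}{2}\right)|G|^2+\frac L2\gamma_n^2\sigma_n^2.
\end{equation*}
Now use $L\gamma_n\leq1$ and \eqref{eq:loj}.
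\end{proof}

\subsection{Growth lemma}

Both modes of convergence will come from the sum \eqref{eq:sum} below.

\begin{lemma}\label{lem:growth}
Let $a\in(0,1)$, $C\geq0$ and $N\geq1$. Let $(W_n)_{n\geq N}$ be nonnegative, integrable and adapted, with
\begin{equation*}
\E[W_n\mid\F_{n-1}]-W_{n-1}\leq Cn^{a-1}\qquad\text{for }n>N.
\end{equation*}
Then $\E[W_n]=\Oh(n^a)$ and, for every $\varepsilon>0$, $W_n=\Oh\left(n^a(\log n)^{1+\varepsilon}\right)$ a.s.
\end{lemma}

\begin{proof}
For $\lambda\in(0,\infty]$, let $\tau$ be the first $n\geq N$ with $W_n\geq\lambda$, and let $\tau=\infty$ if there is none. Since $\{\tau\geq n\}\in\F_{n-1}$ and $\sum_{n=1}^mn^{a-1}\leq m^a/a$, for every $m\geq N$ we have
\begin{equation}\label{eq:sum}
\E[W_{\min\{\tau,m\}}]=\E[W_N]+\sum_{n=N+1}^m\E\left[\mathbf 1_{\{\tau\geq n\}}(W_n-W_{n-1})\right]\leq Bm^a,
\end{equation}
where $B=\E[W_N]+C/a$. For $\lambda=\infty$ this is the first claim.

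For finite $\lambda$, the left side of \eqref{eq:sum} is at least $\lambda\,\Prob(\tau\leq m)$. Taking $m=2^k$ and $\lambda=2^{ka}k^{1+\varepsilon}$ with $k$ large gives
\begin{equation*}
\Prob\left(\max_{N\leq n\leq2^k}W_n\geq2^{ka}k^{1+\varepsilon}\right)\leq\frac{B}{k^{1+\varepsilon}}.
\end{equation*}
By the Borel--Cantelli lemma, almost surely only finitely many of these events occur. The second claim follows on choosing $k=\lceil\log_2n\rceil$.
\end{proof}

\subsection{Convergence rate theorem}

Parts (i) and (ii) of the next statement contain both theorems of \cite{wegrzyn}. His Theorem 4.7 is case II with $\beta>\frac12$, and his Theorem 4.11 is case I with $\beta=\frac12$. Condition \eqref{eq:range} is his pair of conditions $\sigma>\gamma-1$ and $2(1-\gamma)+2\sigma<1$.

\begin{theorem}\label{thm:main}
Suppose that $f$ satisfies \eqref{eq:loj} with $\beta\in[\frac12,1]$ and that Assumptions \ref{as:smooth}--\ref{as:stay} hold. Let $\gamma_n=\Theta(n^{-\gamma})$ and $\sigma_n=\Oh(n^\sigma)$, where $\gamma\in(\frac12,1)$ and
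\begin{equation}\label{eq:range}
0<2-2\gamma+2\sigma<1.
\end{equation}
Set
\begin{equation*}
\eta_0=\begin{cases}
2-2\gamma+2\sigma&\text{if }\beta=\frac12,\\[2pt]
\max\left\{2-2\gamma+2\sigma,\ \dfrac{\gamma+2\beta-2}{2\beta-1}\right\}&\text{if }\beta\in(\frac12,1].
\end{cases}
\end{equation*}
Then, for every $\eta\in(\eta_0,1)$,
\begin{description}
\item[(i)] $f(X_n)-f^*=o(n^{-1+\eta})$ a.s.,
\item[(ii)] $\E[f(X_n)-f^*]=o(n^{-1+\eta})$.
\end{description}
More precisely, for every $\varepsilon>0$,
\begin{equation}\label{eq:endpoint}
Y_n=\Oh\left(n^{-1+\eta_0}(\log n)^{1+\varepsilon}\right)\ \text{a.s.},\qquad \E[Y_n]=\Oh\left(n^{-1+\eta_0}\right).
\end{equation}
\end{theorem}

\begin{proof}
Note that $\frac{\gamma+2\beta-2}{2\beta-1}=1-\frac{1-\gamma}{2\beta-1}$ for $\beta>\frac12$. In particular, $\eta_0\in(0,1)$ in all cases. Put $W_n=nY_n$. Multiplying \eqref{eq:step} by $n$ gives, for all $n$ beyond a deterministic index,
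\begin{equation}\label{eq:drift}
\E[W_n\mid\F_{n-1}]-W_{n-1}\leq h_n(Y_{n-1})+\frac L2n\gamma_n^2\sigma_n^2,\qquad h_n(y)=y-cn\gamma_ny^{2\beta}.
\end{equation}
The noise term is $\Oh(n^{1-2\gamma+2\sigma})$, hence $\Oh(n^{\eta_0-1})$. If $\beta=\frac12$, then $h_n\leq0$ on $[0,\infty)$ for large $n$, because $n\gamma_n\to\infty$. If $\beta>\frac12$, then $h_n(y)$ is at most $y$ and is positive only when $cn\gamma_ny^{2\beta-1}<1$. Therefore
\begin{equation*}
\sup_{y\geq0}h_n(y)\leq(cn\gamma_n)^{-\frac1{2\beta-1}}=\Oh\left(n^{-\frac{1-\gamma}{2\beta-1}}\right)=\Oh\left(n^{\eta_0-1}\right).
\end{equation*}
Thus Lemma \ref{lem:growth} applies with $a=\eta_0$. Dividing its conclusions by $n$ gives \eqref{eq:endpoint}, which implies (i) and (ii).
\end{proof}

\begin{remark}
Under the noise condition of \cite{weissmann}, known as the ABC condition, the right side of \eqref{eq:step} has different constants and an extra term $c_1\gamma_n^2Y_{n-1}$. Since $n\gamma_n^2\to0$, it is enough to replace $h_n(y)$ by $2y-cn\gamma_ny^{2\beta}$. The same proof, with $\sigma=0$, then gives \cite[Theorem 4.1]{weissmann} for an integrable initial gap.
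\end{remark}

\section{Examples}

This section is not needed for the proof. The simulations in \cite{wegrzyn} led its author to ask whether the threshold $\eta_0$ is sharp. The following examples, one for each term on the right of \eqref{eq:drift}, show that for $\beta<1$ part (i) can fail at $\eta=\eta_0$, whatever the admissible values of $\gamma$ and $\sigma$. In both, $d=1$ and $\gamma_n=n^{-\gamma}$. The first relies on rare large shocks, the mechanism that Ou, Paudice and Wang \cite{ou} use for lower bounds in the convex case. The second uses the standard monomial objective, which also appears in \cite{weissmann}.

\begin{example}\label{ex:noise}
Let $f(x)=\cosh x-1$. Then $(f')^2=f^2+2f\geq f^{2\beta}$ for every $\beta\in[\frac12,1]$. Let $\xi_1,\xi_2,\dots$ be independent, with $\xi_n$ equal to $1$ and to $-1$ with probability $\frac1{2n}$ each, and to $0$ otherwise. Take their natural filtration, $X_0=0$ and
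\begin{equation*}
D_n=n^{\sigma+\frac12}\,\xi_n\,\mathbf 1_{\{|X_{n-1}|\leq1\}}.
\end{equation*}
Assumption \ref{as:noise} holds with $\sigma_n=n^\sigma$. Put $a=2-2\gamma+2\sigma$, so that $\gamma_n|D_n|\leq n^{(a-1)/2}\leq1$. Since $|x-\gamma_n\sinh x|\leq|x|$ for $|x|\leq2$, the iterates stay in $K=[-2,2]$.

By Theorem \ref{thm:main}, $X_n\to0$ a.s., so the indicator is eventually $1$. By the second Borel--Cantelli lemma, $\xi_n\neq0$ infinitely often a.s. At all large such $n$ we have $|X_n|+|X_{n-1}|\geq n^{(a-1)/2}$. As $f(x)\geq x^2/2$, it follows that
\begin{equation*}
\limsup_{n\to\infty}n^{1-a}Y_n\geq\frac18\quad\text{a.s.}
\end{equation*}
For case I with $\beta=\frac12$, the same argument applies to $f(x)=x^2/2$.
\end{example}

\begin{example}\label{ex:flat}
Let $\beta\in(\frac12,1)$, $p=\frac1{1-\beta}>2$ and $f(x)=|x|^p/p$, so that $|f'|=(pf)^\beta$. Take $D_n=0$ and $X_0>0$ with $X_0^{p-2}=\frac12$. Then $X_n=(1-t_n)X_{n-1}$ with $t_n=\gamma_nX_{n-1}^{p-2}\in(0,\frac12]$, and the iterates stay in $K=[0,X_0]$. Choose $M$ such that $(1-t)^{2-p}\leq1+Mt$ on $[0,\frac12]$. Then $X_n^{2-p}\leq X_{n-1}^{2-p}+M\gamma_n$, so $X_n^{2-p}=\Oh(n^{1-\gamma})$. Since $\frac p{p-2}=\frac1{2\beta-1}$, we obtain
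\begin{equation*}
\liminf_{n\to\infty}n^{\frac{1-\gamma}{2\beta-1}}Y_n>0.
\end{equation*}
\end{example}

\section{Conclusions and future research}

Both theorems of \cite{wegrzyn} follow from the increment bound \eqref{eq:drift} and the stopped sum \eqref{eq:sum}. The proof also explains the formula for $\eta_0$. One entry of the maximum measures the noise added to $nY_n$ in a step, and the other measures the level of $Y_n$ above which the descent outweighs the growth of the weight.

For $\beta<1$, the almost sure threshold cannot be lowered under these assumptions. For $\beta=1$, our examples show this only when $\eta_0=2-2\gamma+2\sigma$. We do not claim that the rate in expectation is optimal. For $\sigma=0$, better rates in expectation are known when the noise term dominates \cite{fontaine,jiang}. It would be interesting to know how much the almost sure rate improves when the noise has higher moments, and whether the weight $n$ also shortens the analysis of methods with momentum.

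\end{document}
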